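# NEWTON'S METHOD AT ISOLATED MINIMIZERS WITH SINGULAR HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The trust region Newton method is known to converge if one of its limit points has a positive definite Hessian. Sorensen left open what happens when the limit point is an isolated minimizer with singular Hessian. This paper settles the question by characterizing the finite sets of limit points of the method. Draw an arc from $p$ to $q$ when $q-p$ lies in the kernel of the Hessian at $p$. For a $C^2$ function with a compact level set, and uniformly bounded scalings, a finite set of limit points must be strongly connected in this graph. This gives a convergence theorem that allows singular Hessians.

Conversely, in two or more variables, every strongly connected configuration of points and positive semidefinite Hessians occurs for some coercive polynomial with finitely many critical points. It occurs from an open set of starting points, provided the initial radius is large enough. All steps are then unmodified Newton steps, all Hessians at the iterates are positive definite, and the ratio of actual to predicted reduction tends to one. Failure of convergence is also exhibited for every type of isolated minimizer whose Hessian is singular and nonzero, and, in three variables, for Newton's method with exact line searches.

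## 1. Introduction

A modified Newton method is meant to converge from a poor starting point and to leave the Newton step alone when that step works well. For the trust region modification, Sorensen [15] showed that the gradients tend to zero. He also showed that the entire sequence converges if one limit point has a positive definite Hessian [15, Lemma (4.12)]. He remarked that the argument would be hard to extend to an isolated minimizer with singular Hessian, and he regarded failure of convergence as extremely pathological. The purpose of this paper is to determine how far that lemma can be extended.

The standard tool is Ostrowski's observation [12] that a bounded sequence whose steps tend to zero has a connected set of limit points. Moré and Sorensen [11] use a local form of it, and nonsingularity of the Hessian is what makes the steps small; see also [4]. Absil, Mahony, and Andrews [1] obtain convergence for analytic functions from the Łojasiewicz inequality. They require each reduction in $f$ to be at least a fixed multiple of the gradient norm times the step length. Newton steps need not satisfy this condition near a singular Hessian. Rebjock and Boumal [14] show that exact trust region steps can be long near a continuum of minimizers.

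There is also a tradition of counterexamples for descent methods, including those of Powell [13], Mascarenhas [10], Dai [5], and Jarre and Toint [8]. In these the iterates approach points that are not stationary. Bolte and Pauwels [3] construct smooth convex functions on which various methods oscillate. None of this decides the case of an isolated minimizer of a polynomial. There the natural expectation is that Newton's method slows down but is still captured.

That expectation is false, and the obstruction can be described exactly. Given distinct points $p_1,\dots,p_N$ and symmetric matrices $A_1,\dots,A_N$, define their *kernel graph* to have an arc

$$p_i\to p_l\quad\text{whenever}\quad i\ne l\ \text{ and }\ A_i(p_l-p_i)=0 .$$

When a function is given, $A_i$ is understood to be its Hessian at $p_i$.

In Sections 2 and 3 we show that a finite set of limit points has a strongly connected kernel graph. This half of the characterization is a short refinement of the argument in [11,12]. Sections 4 and 5 contain the main result, which is the converse for polynomials in $n\ge2$ variables. In our examples the usual acceptance tests are passed by every Newton step. They therefore apply to line search methods as well as to trust region methods with a large enough initial radius.

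## 2. The Modified Newton Iteration and Its Long Steps

Let $f:\mathbb R^n\to\mathbb R$, put $g=\nabla f$ and $G=\nabla^2f$, and let $\|\cdot\|$ be the 2-norm. A subscript $k$ on $g$ or $G$ denotes evaluation at $x_k$. The following is Algorithm (3.3) of [15], written in the original variables.

**Algorithm (2.1):** Let $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $\sigma\ge1$, $x_0\in\mathbb R^n$ and $\Delta_0>0$ be given. For $k=0,1,2,\dots$:

1) Choose a matrix $J_k$ with $\|J_k\|,\|J_k^{-1}\|\le\sigma$.

2) Let $s_k$ be a global minimizer of $g_k^Ts+\frac12s^TG_ks$ subject to $\|J_k^{-1}s\|\le\Delta_k$. Let $\mathrm{pred}$ be the negative of the minimum value, and let $\mathrm{ared}=f(x_k)-f(x_k+s_k)$. If $\mathrm{pred}=0$, stop.

3) If $\mathrm{ared}<\eta_1\,\mathrm{pred}$, replace $\Delta_k$ by $\gamma_1\Delta_k$ and return to 2.

4) Put $x_{k+1}=x_k+s_k$. Put $\Delta_{k+1}=\gamma_2\Delta_k$ if $\mathrm{ared}>\eta_2\,\mathrm{pred}$, and $\Delta_{k+1}=\Delta_k$ otherwise.

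A run that stops is regarded as convergent. In this section and the next we assume that

$$(2.2)\qquad f\in C^2\quad\text{and}\quad\{x:f(x)\le f(x_0)\}\ \text{is compact}.$$

Two results of [15] will be used. First, with $S_k=(J_kJ_k^T)^{-1}$, there is a multiplier $\lambda_k\ge0$ such that

$$(2.3)\qquad (G_k+\lambda_kS_k)s_k=-g_k,\qquad G_k+\lambda_kS_k\succeq0$$

[15, Lemma (2.4)]. Second, $g_k\to0$ [15, Theorem (4.5)]. Thus the set $\Omega$ of limit points of $\{x_k\}$ is a compact set of critical points, and $f$ is constant on it.

**Lemma (2.4):** Suppose that $\Omega$ is the union of two disjoint nonempty compact sets $\Omega_1$ and $\Omega_2$. Then along some subsequence $x_k\to p\in\Omega_1$ and $x_{k+1}\to q\in\Omega_2$, where

$$G(p)\succeq0,\qquad G(p)(q-p)=0 .$$

**Proof:** Take disjoint compact neighborhoods of $\Omega_1$ and $\Omega_2$. Their union contains all but finitely many iterates, and each is visited infinitely often. So for infinitely many $k$ the point $x_k$ lies in the first and $x_{k+1}$ in the second. Compactness gives the subsequence, and along it $s_k\to q-p\ne0$.

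Since $f(x_k)$ converges and accepted steps satisfy $\mathrm{ared}\ge\eta_1\mathrm{pred}$, we have $\mathrm{pred}\to0$. By (2.3),

$$2\,\mathrm{pred}=s_k^T(G_k+\lambda_kS_k)s_k+\lambda_ks_k^TS_ks_k .$$

Both terms are nonnegative, so both tend to zero. Because $\sigma^{-2}I\preceq S_k\preceq\sigma^2I$, the second term gives $\lambda_k\to0$ along the subsequence. Then (2.3) gives $G(p)\succeq0$, and the first term gives $(q-p)^TG(p)(q-p)=0$. Hence $G(p)(q-p)=0$. □

## 3. Convergence of the Modified Newton Iteration

**Theorem (3.1):** Assume (2.2), and let $\{x_k\}$ be produced by Algorithm (2.1).

(i) Let $x^*\in\Omega$ be an isolated critical point. If the affine space $x^*+\ker G(x^*)$ contains no other critical point with value $f(x^*)$, then $x_k\to x^*$.

(ii) If $\Omega$ is finite and has at least two points, then $G$ is positive semidefinite on $\Omega$ and the kernel graph of $\Omega$ is strongly connected.

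**Proof:** In (i), if $\Omega\ne\{x^*\}$ then Lemma (2.4) with $\Omega_1=\{x^*\}$ produces a critical point that the hypothesis excludes. In (ii), the lemma shows that an arc leaves every nonempty proper subset of $\Omega$, which is strong connectivity. Applied to single points, it gives $G\succeq0$. □

When $G(x^*)$ is positive definite the affine space in (i) is a single point, and we recover the conclusion of Sorensen's lemma. Part (ii) also gives a measure of how exceptional failure must be. We use two facts about the space $C^\infty(\mathbb R^n\times\mathbb R^r)$ of families $\Phi(x,\theta)$, with the Whitney topology.

* For a residual set of families, every critical point of every $\Phi(\cdot,\theta)$ is isolated [2,16].
* For a residual set of families, the $N$-fold 2-jet extension is transverse to a given submanifold of the multijet space [6, Chapter II, Theorem 4.13]. In particular, it misses a submanifold of codimension greater than $N(n+r)$.

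**Corollary (3.2):** Let $r\le2n$. For a residual set of smooth families $\Phi$, Algorithm (2.1) applied to $\Phi(\cdot,\theta)$ converges for every $\theta\in\mathbb R^r$ and every starting point whose level set is compact.

**Proof:** By the first fact we may assume that $\Omega$ is finite. If the iteration fails to converge, the kernel graph contains a cycle through distinct points $p_1,\dots,p_N$ with $N\ge2$. This imposes the following conditions on the multijet at the points $(p_i,\theta_i)$:

* equality of the $\theta_i$, which gives $(N-1)r$ conditions;
* equality of the values, which gives $N-1$;
* vanishing of the gradients, which gives $Nn$;
* $G(p_i)(p_{i+1}-p_i)=0$, which gives $Nn$.

They are independent, since $A\mapsto Ae$ maps the symmetric matrices onto $\mathbb R^n$ when $e\ne0$. Their number exceeds $N(n+r)$ by $Nn+N-1-r\ge1$. Apply the second fact for each $N$ and intersect the resulting residual sets. □

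## 4. Functions with a Prescribed Newton Step

For a function $F$ with $\nabla^2F(x)\succ0$, write

$$\mathcal N_F(x)=x-\nabla^2F(x)^{-1}\nabla F(x),\qquad \mathrm{pred}_F(x)=\tfrac12\nabla F(x)^T\nabla^2F(x)^{-1}\nabla F(x).$$

If $F$ is homogeneous of degree two about a point $q$, then Euler's identity gives $\mathcal N_F(x)=q$ and $\mathrm{pred}_F(x)=F(x)$. Such a function can vanish along a ray through another point $p$, and Newton's method then jumps from near $p$ to $q$. To keep the iteration going we must miss $q$ slightly, and in a prescribed direction. The first lemma arranges this. The letters $c$ and $C$ denote positive constants independent of $x$.

**Lemma (4.1):** Let $p\ne q$, and let $A\succeq0$ satisfy $A(q-p)=0$. Let $\Pi$ be the orthogonal projection onto $(q-p)^\perp$. Put $B=A$ if $A\ne0$ and $B=\Pi$ otherwise, and let $d,d'$ be unit vectors with $d^TBd'\ne0$. Let $D\ge4$ be even, and put $\nu=D^2-1$ and $t=\|x-p\|$. Then there are a function $F$, analytic near $p$, and an open double cone $V$ with vertex $p$ containing $p\pm d$, with the following properties.

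(i) Near $p$ we have $(x-p)^T\nabla F(x)\ge0$ and

$$F(x)=\tfrac12(x-p)^TA(x-p)+\|\Pi(x-p)\|^D+O(t^{D+1}).$$

If $A=\Pi$, then also $F(x)\ge\frac18\|\Pi(x-p)\|^2$ near $p$.

(ii) For $x\in V$ with $t$ small,

$$\|\Pi(x-p)\|\ge ct,\qquad F(x)\ge ct^D,\qquad\nabla^2F(x)\succeq ct^DI,\qquad \mathrm{pred}_F(x)=F(x)+O(t^{D+1}),$$

and

$$\mathcal N_F(x)=q+\tau(x)d',\qquad ct^\nu\le|\tau(x)|\le Ct^{D+1}.$$

**Proof:** Take $p=0$. For $\xi$ near $0$ put $z=\Pi\xi$ and $\rho=1-q^T\xi/\|q\|^2$, so that $\xi-q=z-\rho q$. Define

$$E(\xi)=\|z\|^D\rho^{2-D},\qquad F_0(\xi)=\tfrac12z^TAz+E(\xi),\qquad u(\xi)=\nabla F_0(\xi)^Td'.$$

Note that $z^TAz=\xi^TA\xi$ and $u=O(\|z\|)$. The function $F_0$ is homogeneous of degree two in $\xi-q$, so

$$(4.2)\qquad \nabla F_0^T(\xi-q)=2F_0,\qquad\nabla^2F_0\,(\xi-q)=\nabla F_0 .$$

Let $z\ne0$, and let $\zeta$ and $\pi$ be increments of $z$ and $\rho$. Put $\alpha=z^T\zeta/\|z\|^2$, $\beta=\pi/\rho$ and $\gamma^2=\|\zeta\|^2/\|z\|^2-\alpha^2$. The second derivative of $E$ in this direction is

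$$E\cdot\big[D\gamma^2+D(D-1)\alpha^2-2D(D-2)\alpha\beta+(D-1)(D-2)\beta^2\big].$$

The form in $(\alpha,\beta)$ has determinant $D(D-2)>0$, so the bracket is positive definite. It follows that

$$(4.3)\qquad\nabla^2F_0(\xi)\succeq c\|z\|^DI\quad\text{near }0 .$$

Now define $F$ by

$$(4.4)\qquad x=\xi+u(\xi)^{D+1}d',\qquad F(x)=F_0(\xi)+\frac{D+1}{D+2}\,u(\xi)^{D+2}.$$

This is the familiar device of adding a term to the Legendre transform. The first equation has an analytic solution $\xi=x+O(t^{D+1})$. Differentiating both equations gives

$$dF=\nabla F_0^Td\xi+(D+1)u^{D+1}du=\nabla F_0^Tdx ,$$

so that $\nabla F(x)=\nabla F_0(\xi)$.

We have $F(x)=F_0(x)+O(t^{D+2})$, which gives the expansion in (i). Also, near $0$,

$$x^T\nabla F(x)=\xi^T\nabla F_0(\xi)+u^{D+2}=z^TAz+\Big(D+(D-2)\frac{1-\rho}{\rho}\Big)E+u^{D+2}\ge0 .$$

Since $u=O(\|z\|)$, we have $\|\Pi x\|\le2\|z\|$ near $0$. If $A=\Pi$, then $F\ge\frac12\|z\|^2\ge\frac18\|\Pi x\|^2$. This proves (i).

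For (ii), note that $Bq=0$, so $d^TBd'\ne0$ implies $\Pi d\ne0$. Choose $V$ so narrow that $\|\Pi x\|\ge ct$ and $|x^TBd'|\ge ct$ on $V$. For small $t$ the same bounds hold with $\xi$ in place of $x$, after reducing $c$. Hence $F\ge E\ge ct^D$.

If $A\ne0$, then $u=\xi^TAd'+O(t^{D-1})$. If $A=0$, then $u=D\|z\|^{D-2}\xi^T\Pi d'+O(t^D)$. In either case

$$(4.5)\qquad ct^{D-1}\le|u|\le Ct .$$

Differentiating $\nabla F(x)=\nabla F_0(\xi)$ and using $\nabla u=\nabla^2F_0\,d'$ gives

$$\nabla^2F(x)^{-1}=\nabla^2F_0(\xi)^{-1}+(D+1)u^Dd'd'^T .$$

Since $D$ is even, (4.3) shows that this matrix is positive definite with norm $O(t^{-D})$. Together with (4.2) and (4.4) it yields

$$\mathcal N_F(x)=q-Du^{D+1}d',\qquad\mathrm{pred}_F(x)=F_0(\xi)+\tfrac{D+1}2u^{D+2}.$$

The remaining assertions follow from (4.5). □

The Hessian of $F$ is nearly singular, but only to finite order. Perturbations of high enough order are therefore harmless.

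**Lemma (4.6):** Consider a set of points $x$ with an associated parameter $t\to0$. Suppose that at these points $\nabla^2F\succeq ct^DI$ and the Newton step of $F$ is bounded. Suppose also that $f-F$ and its first two derivatives are $O(t^{D+b})$, where $b\ge1$. Then for small $t$ we have $\nabla^2f\succ0$ and

$$\mathcal N_f=\mathcal N_F+O(t^b),\qquad \mathrm{pred}_f=\mathrm{pred}_F+O(t^{D+b}).$$

**Proof:** For small $t$ we have $\nabla^2f\succeq\frac c2t^DI$. The two Newton steps satisfy

$$s_f-s_F=-(\nabla^2f)^{-1}\big[\nabla(f-F)+\nabla^2(f-F)\,s_F\big]=O(t^b).$$

Both steps therefore lie in a fixed ball. The two quadratic models differ by $O(t^{D+b})$ on that ball, and so do their minimum values. □

An orbit may have to visit the same point several times in one period and leave for a different destination each time. We shall distinguish the visits by the line along which the orbit arrives. The next lemma combines the corresponding local functions. A *form* is a homogeneous polynomial.

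**Lemma (4.7):** Let $d_1,\dots,d_l$ be pairwise nonparallel unit vectors, and let $T_1,\dots,T_l$ be forms of degree $i\ge4l$. There is a form $R$ of degree $i$ such that, for each $j$, the difference $R-T_j$ vanishes with its first two derivatives on the line $\mathbb Rd_j$. If $i$ is even and every $T_j(d_j)>0$, then $R$ can be chosen positive away from the origin.

**Proof:** Fix $j$. For each $j'\ne j$ take a linear form that vanishes at $d_{j'}$ but not at $d_j$, and let $P_j$ be the product of their cubes. Near $d_j$ the quotient $T_j/P_j$ is homogeneous of degree $i-3(l-1)\ge2$. Take its second order Taylor polynomial at $d_j$ within the hyperplane $d_j^Tx=1$, and homogenize it to a form $Q_j$ of that degree. Then $R=\sum_jP_jQ_j$ has the required derivatives.

In the second case $R$ is positive near the points $\pm d_j$. Adding a large multiple of

$$\|x\|^{i-4l}\prod_j\big(\|x\|^2-(d_j^Tx)^2\big)^2$$

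makes it positive on the unit sphere and leaves the prescribed derivatives unchanged. □

Finally we pass from local functions to a single polynomial.

**Lemma (4.8):** Let $f_i$ be smooth near $p_i$ with $f_i(p_i)=0$, for $i=1,\dots,N$. Suppose that every smooth function with the same Taylor polynomial of order $K$ as $f_i$ at $p_i$ has a strict local minimum and an isolated critical point there. Then there is a coercive polynomial $f\ge0$ with these Taylor polynomials, with zero set $\{p_1,\dots,p_N\}$, and with finitely many critical points.

**Proof:** Hermite interpolation gives a polynomial $H$ with the prescribed Taylor polynomials. Put $\omega(x)=\prod_i\|x-p_i\|^{2L}$ with $2L>\max(K,\deg H)$, and let

$$f=H+\omega\cdot\big(\Lambda(1+\|x\|^2)+a+b^Tx\big),\qquad |a|<1,\quad\|b\|<1 .$$

The polynomial $H$ is positive on punctured neighborhoods of the $p_i$, and $|H|\le C\omega$ outside these neighborhoods. So for large $\Lambda$, every such $f$ is coercive and is positive away from the $p_i$.

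Where $\omega\ne0$, the derivative of $\nabla f(x)$ with respect to $(a,b)$ is surjective. Indeed, the variation $(-\dot b^Tx,\dot b)$ produces $\omega(x)\dot b$. By the parametric form of Sard's theorem, we can choose $(a,b)$ so that all critical points other than the $p_i$ are nondegenerate. The critical set is then a real algebraic set consisting of isolated points, and hence is finite. □

## 5. Failure of Convergence

Call $\{x_k\}$ an *$\varepsilon$-regular Newton sequence* if, for all $k$,

$$(5.1)\qquad G_k\succ0,\qquad x_{k+1}=\mathcal N_f(x_k),\qquad\Big|\frac{\mathrm{ared}}{\mathrm{pred}}-1\Big|\le\varepsilon,\qquad|g_{k+1}^Ts_k|\le\varepsilon|g_k^Ts_k| .$$

Suppose that $\varepsilon\le1-\eta_1$ and $\Delta_0\ge\sigma\sup_k\|s_k\|$. Then Algorithm (2.1) reproduces such a sequence for every admissible choice of the $J_k$. The Newton step is the unique solution at step 2, it is accepted, and the radius never decreases.

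For small $\varepsilon$ the unit step also satisfies the strong Wolfe conditions, for any given constants with sufficient decrease constant less than $\frac12$. So a Wolfe or Armijo search along the Newton direction that tries the unit step first reproduces the sequence as well.

We can now prove the converse of Theorem (3.1)(ii).

**Theorem (5.2):** Let $n\ge2$ and $N\ge2$. Let $p_1,\dots,p_N\in\mathbb R^n$ be distinct, let $A_1,\dots,A_N\succeq0$, and suppose that the kernel graph is strongly connected. Then there is a coercive polynomial $f$ with finitely many critical points such that:

(i) The global minimizers of $f$ are exactly $p_1,\dots,p_N$, and $G(p_i)=A_i$.

(ii) For each $\varepsilon>0$ there is a nonempty open set of starting points that generate $\varepsilon$-regular Newton sequences with $\Omega=\{p_1,\dots,p_N\}$. Along these sequences $\mathrm{ared}/\mathrm{pred}\to1$.

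(iii) If $\Delta_0>\sigma\max_{i,l}\|p_i-p_l\|$, then Algorithm (2.1) has this set of limit points for a nonempty open set of starting points.

**Proof:** *Choice of a walk.* Let $a_0\to a_1\to\dots\to a_m=a_0$ be a shortest closed walk through all the vertices, with indices taken modulo $m$. Some vertex occurs only once in it. To see this, suppose not, and choose a repetition $a_j=a_{j+l}$ with $0<l<m$ and $l$ minimal. The vertices $a_j,\dots,a_{j+l-1}$ are distinct, so each also occurs outside this block. Deleting the block leaves a shorter closed walk through all the vertices, a contradiction. We number the walk so that $a_0$ occurs only once.

Let $B_j\ne0$ be the matrix $B$ of Lemma (4.1) for the arc $a_j\to a_{j+1}$. Choose pairwise nonparallel unit vectors $d_0,\dots,d_{m-1}$ with $d_j^TB_jd_{j+1}\ne0$ for all $j$. Almost every choice will do. Put $D=4m$, and let $F_j$ and $V_j$ be given by Lemma (4.1) with

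$$(p,q,d,d')=(a_j,a_{j+1},d_j,d_{j+1}).$$

Define exponents backward along the walk by

$$h_0=h_m=2,\qquad h_j=\nu h_{j+1}+4\quad(j=m-1,\dots,1),$$

and fix an even integer $K\ge D+\nu h_1+3$.

*Construction of $f$.* At $a_0$ prescribe the Taylor polynomial of order $K$ of $F_0+\|x-a_0\|^K$, where $F_0$ now denotes the function for the arc $a_0\to a_1$. At each other vertex $p$, with matrix $A$, prescribe

$$\tfrac12(x-p)^TA(x-p)+\sum_{i=D}^KR_i(x-p).$$

Here $R_i$ is obtained from Lemma (4.7), applied to the directions $d_j$ with $a_j=p$ and to the terms of degree $i$ in the Taylor series of the corresponding $F_j$. By Lemma (4.1), the term of degree $D$ of $F_j$ is positive at $d_j$. We may therefore take $R_D$ positive away from the origin.

Let $f$ be any smooth function with these Taylor polynomials. Near $a_0$, Lemma (4.1)(i) gives $(x-a_0)^T\nabla f\ge c\|x-a_0\|^K$. Near any other vertex $p$ we have $(x-p)^T\nabla f\ge c\|x-p\|^D$. Each vertex is thus a strict local minimizer and an isolated critical point. Lemma (4.8) now provides a polynomial satisfying (i).

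*An invariant open set.* Write $t=\|x-a_j\|$ and define

$$W_j=\{x:\ 0<t<\delta,\ \ \mathrm{dist}(x-a_j,\mathbb Rd_j)<t^{h_j}\}.$$

These sets are open and nonempty, and $W_j\subset V_j$ for small $\delta$. We claim that, for $j=0,\dots,m-1$,

$$(5.3)\qquad f-F_j\ \text{ and its first two derivatives are }\ O\big(t^{D+\nu h_{j+1}+1}\big)\ \text{ on }W_j .$$

For $j=0$ these quantities are $O(t^{K-2})$, which suffices. For $j\ge1$, the difference $f-F_j$ is a sum of forms of degree at least $D$ and a remainder of order $K+1$. Each form vanishes with its first two derivatives on $\mathbb Rd_j$. On $W_j$ it is therefore $O(t^{D-3+h_j})$, and so are these derivatives. Since $D-3+h_j=D+\nu h_{j+1}+1$, and the remainder contributes $O(t^{K-1})$, the claim follows.

Let $x\in W_j$ and $x^+=\mathcal N_f(x)$. Lemmas (4.1) and (4.6) give $G(x)\succ0$ and

$$(5.4)\qquad x^+=a_{j+1}+\tau d_{j+1}+O\big(t^{\nu h_{j+1}+1}\big),\qquad ct^\nu\le|\tau|\le Ct^{D+1}.$$

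The error term is $O(t|\tau|^{h_{j+1}})$. For small $\delta$ it follows that $x^+\in W_{j+1}$ and $\|x^+-a_{j+1}\|\le t/2$. A Newton sequence that starts in $W_0$ therefore follows the walk forever, and its limit points are exactly the vertices.

*The acceptance tests.* The same lemmas give

$$f(x)\ge ct^D,\qquad\mathrm{pred}_f(x)=f(x)+O(t^{D+1}).$$

By (5.4), $f(x^+)=O(t^{2D+2})$ and $g(x^+)=O(t^{D+1})$. The step $s=x^+-x$ is bounded, and $|g(x)^Ts|=2\,\mathrm{pred}_f(x)$. Hence

$$\frac{\mathrm{ared}}{\mathrm{pred}}=1+O(t),\qquad\frac{|g(x^+)^Ts|}{|g(x)^Ts|}=O(t).$$

This proves (ii) when $\delta$ is small. Every step has length at most $\max_{i,l}\|p_i-p_l\|+2\delta$, so (iii) follows as well. □

The minimizers in Theorem (5.2) are degenerate to high order. One might hope that a mild degeneracy, such as that of $z^2+y^4$, would still guarantee convergence. The next result rules this out.

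Say that $f$ has *type* $\varphi$ at $p$ if $f-f(p)$ becomes $\varphi$ after a smooth local change of variables taking $p$ to $0$. A function $\varphi$ is *finitely determined* if, for some $K$, every smooth function with the same Taylor polynomial of order $K$ has type $\varphi$. The function $z^2+y^4$ is a standard example [2].

**Theorem (5.5):** Let $\varphi$ be $C^\infty$ near $0\in\mathbb R^n$, with $\varphi(0)=0$. Suppose that $0$ is a strict local minimizer and an isolated critical point, and that $\nabla^2\varphi(0)$ is singular and nonzero. For each $\varepsilon>0$ there is a coercive $C^\infty$ function $f$ with exactly two global minimizers, both of type $\varphi$, and a nonempty open set of starting points that generate $\varepsilon$-regular Newton sequences having both as limit points. If $\varphi$ is finitely determined, $f$ can be taken to be a polynomial with finitely many critical points.

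**Proof:** By the splitting lemma [7], we may assume that $\varphi(z,y)=\|z\|^2+h(y)$, where $z$ and $y$ each have at least one component and $\nabla^2h(0)=0$. Since $h\ge0$, its cubic terms vanish too. Thus $h$ and its first two derivatives are $O(\|y\|^2)$.

Write $y=(y_1,y')$, $e=(1,0)$ and $\rho=1-y_1$. For $0<\beta<1$ put

$$v(y)=1+\beta\Big(\log\rho-\frac{\|y'\|^2}{\rho^2}\Big),\qquad F(z,y)=\frac{\|z\|^2}{v(y)} .$$

The substitution $z\mapsto z/\sqrt{v(y)}$ shows that $F+h$ has type $\varphi$ at the origin. Prescribe $F+h$ near the origin, and prescribe its image under the reflection $(z,y)\mapsto(z,e-y)$ near $(0,e)$. A partition of unity joins these to a positive coercive function elsewhere. In the finitely determined case, use Lemma (4.8) instead, with $K\ge7$ large enough to determine the type.

We have $\nabla^2v(0)=-\beta\,\mathrm{diag}(1,2,\dots,2)\prec0$. The identity $v(e+\kappa(y-e))=v(y)+\beta\log\kappa$ gives

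$$\nabla v^T(e-y)=-\beta,\qquad\nabla^2v\,(e-y)=\nabla v .$$

For a step $(\zeta,w)$ put $\tilde\zeta=\zeta-z\,\nabla v^Tw/v$. The change in the quadratic model of $F$ is

$$\frac1v\big(2z^T\tilde\zeta+\|\tilde\zeta\|^2\big)+\frac{\|z\|^2}{v^2}\Big(\nabla v^Tw-\tfrac12w^T\nabla^2v\,w\Big).$$

So with $t=\|z\|$ we have $\nabla^2F\succeq ct^2I$ near the origin. For $z\ne0$ the model is minimized at $\tilde\zeta=-z$, $w=e-y$. Therefore

$$\mathcal N_F(z,y)=(-\beta z/v,\ e),\qquad\mathrm{pred}_F=F\cdot\Big(1+\frac\beta{2v}\Big).$$

Let $W=\{(z,y):0<t<\delta,\ \|y\|<t^3\}$. On $W$ the difference $f-F$ and its first two derivatives are $O(t^6)$. Lemma (4.6), with $D=2$ and $b=4$, gives $G\succ0$ and

$$x^+=\mathcal N_f(z,y)=(-\beta z/v,\ e)+O(t^4).$$

For small $\delta$ this point lies in the reflection of $W$, and its $z$-component has norm $(\beta+o(1))t$. The same argument applies at the other minimizer. The iterates therefore alternate between the two sets and approach both minimizers.

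Finally, as $t\to0$,

$$\frac{\mathrm{ared}}{\mathrm{pred}}\to\frac{1-\beta^2}{1+\beta/2},\qquad\frac{|g(x^+)^Ts|}{|g(x)^Ts|}\le\frac{2\beta(1+\beta)+\beta^3}{2+\beta}+o(1).$$

Choosing $\beta$ small, and then $\delta$ small, gives (5.1). □

The conditions (5.1) are invariant under affine changes of variables. The two minimizers can therefore be placed as close together as we please, so that the example applies to Algorithm (2.1) with any prescribed constants and any prescribed $\Delta_0$. Thus, among isolated minimizers with nonzero Hessian, the type alone guarantees convergence exactly when the Hessian is positive definite.

The hypothesis that the Hessian is nonzero cannot be dropped. Suppose that a limit point $x^*$ has type $\|x\|^4$, and put $t=\|x-x^*\|$. Then $G(x)\succeq ct^2I$ and $\|g(x)\|\le Ct^3$ near $x^*$. Equation (2.3) gives $\|s\|=O(t)$, and Lemma (2.4) forces convergence.

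It remains to ask whether a more careful choice of step length would prevent cycling. The most careful choice does not.

**Theorem (5.6):** There is a coercive polynomial on $\mathbb R^3$, with finitely many critical points, for which the following holds from a nonempty open set of starting points. If each $x_{k+1}$ is any global minimizer of $f$ on the line through $x_k$ in the Newton direction, then every $G_k$ is positive definite, and the sequence has three limit points, all of them global minimizers.

**Proof:** Let $a_0,a_1,a_2$ be the vertices of a triangle, and let $d$ be a unit normal to its plane. Let $\Pi_j$ be the orthogonal projection onto $(a_{j+1}-a_j)^\perp$. Apply Lemma (4.1) to each edge with $A=\Pi_j$, $d'=d$ and $D=4$, so that $\nu=15$. As in Theorem (5.2), Lemma (4.8) gives a polynomial $f$ that agrees to order $22$ with $F_j+\|x-a_j\|^{22}$ at $a_j$. Near $a_j$ we then have

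$$(5.7)\qquad f(x)\ge\tfrac18\|\Pi_j(x-a_j)\|^2,\qquad f(x)=\tfrac12\|\Pi_j(x-a_j)\|^2+O(\|x-a_j\|^4).$$

Let $x\in V_j$ and $t=\|x-a_j\|\to0$. Lemma (4.6), with $b=16$, gives $G(x)\succ0$ and

$$x+s=\mathcal N_f(x)=a_{j+1}+\tau d+o(\tau),\qquad 0<|\tau|\le Ct^5 .$$

Let $x+\alpha s$ minimize $f$ on the line. Its value is at most $f(x+s)=O(\tau^2)$, so it approaches the zero set of $f$. The line tends to the line through $a_j$ and $a_{j+1}$, which misses the third vertex. Hence $\alpha$ approaches the set $\{0,1\}$.

If $\alpha$ is near $0$, then $\|\Pi_j(x+\alpha s-a_j)\|\ge ct$. By (5.7) the value is then at least $ct^2$, which is too large. Therefore $\mu=\alpha-1\to0$.

The vector $w=\Pi_{j+1}(a_{j+1}-a_j)$ is nonzero and orthogonal to $d$, and $\Pi_{j+1}d=d$. By (5.7),

$$f(x+\alpha s)=\tfrac12\big(\tau^2+\mu^2\|w\|^2\big)+o(\tau^2+\mu^2).$$

Comparison with $\mu=0$ gives $\mu=o(\tau)$. The next iterate is thus $a_{j+1}+\tau d+o(\tau)$. For small $t$ it lies in $V_{j+1}$, within $t/2$ of $a_{j+1}$. The result follows by induction. □

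## 6. Conclusions

The convergence lemma of [15] does not extend to all isolated minimizers, even for polynomials with finitely many critical points. It does extend whenever the kernel of the Hessian does not point at another critical point with the same value. Theorems (3.1) and (5.2) together show that, for $n\ge2$, a set of two or more points with prescribed positive semidefinite Hessians can be a finite set of limit points exactly when its kernel graph is strongly connected.

The examples are stable under changes of the starting point, and those of Theorem (5.2) cannot be removed by tightening the acceptance tests. They are special as functions, as Corollary (3.2) shows, and in that sense Sorensen's judgment stands. The function values in them converge to the global minimum, and only the points fail to converge. We have not determined whether the bound $2n$ in Corollary (3.2) is sharp, and we have not characterized infinite sets of limit points. The examples also do not apply to methods that force the steps to zero, such as cubic regularization with a weight bounded away from zero [9].

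## 7. References

[1] Absil, P.-A., R. Mahony, and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16, 531-547, 2005.

[2] Arnold, V. I., S. M. Gusein-Zade, and A. N. Varchenko, Singularities of differentiable maps, Vol. I, Birkhäuser, Boston, 1985.

[3] Bolte, J. and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Prog. 195, 553-603, 2022.

[4] Conn, A. R., N. I. M. Gould, and Ph. L. Toint, Trust-region methods, SIAM, Philadelphia, 2000.

[5] Dai, Y.-H., A perfect example for the BFGS method, Math. Prog. 138, 501-530, 2013.

[6] Golubitsky, M. and V. Guillemin, Stable mappings and their singularities, Springer-Verlag, New York, 1973.

[7] Gromoll, D. and W. Meyer, On differentiable functions with isolated critical points, Topology 8, 361-369, 1969.

[8] Jarre, F. and Ph. L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Prog. 158, 23-34, 2016.

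[9] Nesterov, Yu. and B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Prog. 108, 177-205, 2006.

[10] Mascarenhas, W. F., Newton's iterates can converge to non-stationary points, Math. Prog. 112, 327-334, 2008.

[11] Moré, J. J. and D. C. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4, 553-572, 1983.

[12] Ostrowski, A. M., Solution of equations and systems of equations, 2nd ed., Academic Press, New York, 1966.

[13] Powell, M. J. D., On search directions for minimization algorithms, Math. Prog. 4, 193-201, 1973.

[14] Rebjock, Q. and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096, 2023.

[15] Sorensen, D. C., Newton's method with a model trust-region modification, Report ANL-80-106, Argonne National Laboratory, September 1980.

[16] Tougeron, J.-C., Idéaux de fonctions différentiables, Springer-Verlag, Berlin, 1972.
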